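# Consistency of Polya tree posteriors for a location parameter without finite relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior for the centre of symmetry $\theta$ of a density when $\theta$ has a prior $\mu$ and the error density has an independent symmetrized Polya tree prior. The base density $\alpha$ is positive, continuous, symmetric and unimodal, and the level parameters $r_m$ are nondecreasing with $\sum r_m^{-1}<\infty$. The existing consistency theorems require the true density $f_0$ to have finite relative entropy with respect to $\alpha$. We determine when every condition on $f_0$ can be removed. If $\mu$ has a density that is positive and continuous near the true centre, the posterior is consistent at every symmetric density if and only if $r_m$ doubles within a bounded number of levels, $\alpha(y+1)/\alpha(y)$ is bounded away from zero, and $\mu$ has bounded support. We also treat $r_m\asymp m^p$, $p>1$. For a normal base and $\int f_0\log^+f_0<\infty$, finite variance can be replaced by a finite moment of order $(2p+2)/(2p+1)$. When $\mu$ is normal, no smaller order suffices.

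*AMS subject classification:* Primary 62G20, 62F15.

*Key words:* Centre of symmetry, heavy tails, marginal likelihood, Polya tree, posterior consistency.

## 1. Introduction

Let $X_i=\theta+\epsilon_i$, where the errors are independent with an unknown symmetric distribution. Diaconis and Freedman (1986a, b) found that a symmetrized Dirichlet prior on this distribution can lead the posterior of $\theta$ away from the true value, and Doss (1985) found the same for the median. Ghosal, Ghosh and Ramamoorthi (1999) showed that Polya trees behave better. For a tree with base density $\alpha$ and $\sum r_m^{-1/2}<\infty$, they obtained consistency when the true error density $f_0$ and its small symmetrized translates have finite relative entropy with respect to $\alpha$. They also needed $f_0$ to be either Kullback-Leibler continuous under shifts or continuous with compact support.

Amewou-Atisso, Ghosal, Ghosh and Ramamoorthi (2003) extended this approach to regression. The underlying Kullback-Leibler support property is now known under $\sum r_m^{-1}<\infty$; see Ghosal and van der Vaart (2017, Chapter 7). Without a location parameter, faster growth of $r_m$ gives strong consistency and rates (Barron, Schervish and Wasserman, 1999; Walker, 2004; Castillo, 2017). For priors on smooth error densities, Chae, Kim and Kleijn (2019) proved a Bernstein-von Mises theorem.

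The published results that we know for Polya trees in the location model all use Schwartz's (1965) condition, and so assume $K(f_0,\alpha)=\int f_0\log(f_0/\alpha)<\infty$. For the usual base densities this amounts to two requirements (Remark 5.1):
$$\int f_0\log^+f_0<\infty,\qquad \int f_0|\log\alpha|<\infty. \tag{1.1}$$
The first restricts the local behaviour of $f_0$ and the second its tails. This paper goes beyond both. Throughout, $\alpha$ is symmetric and unimodal, and $r_m$ is nondecreasing with $\sum r_m^{-1}<\infty$. Theorems 5.1 and 5.3 give the following.

*Suppose that $r_m$ doubles within a bounded number of levels. Then a slightly shifted form of the second condition in (1.1) suffices for consistency, with no entropy or continuity assumption. If also $\alpha(y+1)/\alpha(y)$ is bounded away from zero and the prior of $\theta$ has bounded support, the posterior is consistent at every symmetric density. For priors on $\theta$ with a density that is positive and continuous near the truth, each of these three conditions is necessary for the last conclusion.*

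The common choices $r_m=m^2$ and $r_m=m^{2+\delta}$ do not double in this way. For them we keep the first condition in (1.1) and weaken the second, for a class of log-concave bases. Theorems 5.2 and 5.4 contain the following.

*Let $r_m\asymp m^p$, $p>1$, and $\int f_0\log^+f_0<\infty$. With a Laplace or logistic base, a logarithmic moment suffices for consistency. With a normal base, a moment of order $(2p+2)/(2p+1)$ suffices, and this order cannot be lowered if the prior of $\theta$ is normal.*

We apply Schwartz's testing argument to a well-behaved part of the sample only. The marginal likelihood of the remaining observations need not be close to their true likelihood, so we compare its values at different $\theta$ directly. A superadditivity property of Polya trees joins the two parts. The negative results use a category argument in the manner of Freedman (1965).

## 2. Consistency of the posterior

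Write $f_\theta(x)=f(x-\theta)$. The prior on $(\theta,f)$ is $\mu\times\mathbf P$, where $\mathbf P$ is a prior on symmetric densities with expectation $\mathbf E$. For $S\subset\{1,\dots,n\}$ put
$$L_S(\theta)=\mathbf E\prod_{i\in S}f_\theta(X_i),\qquad L=L_{\{1,\dots,n\}}.$$
The posterior is
$$\Pi_n(U)=\frac{\int\mathbf E\big[1_U\prod_{i\le n}f_\theta(X_i)\big]d\mu}{\int L\,d\mu}.$$
It is *consistent* at $(\theta_0,f_0)$ if $\Pi_n(U)\to1$ almost surely under sampling from $f_0(\cdot-\theta_0)$, for each neighbourhood $U$ of $(\theta_0,f_0)$ in the product of the Euclidean and weak topologies. By translating $\mu$, we take $\theta_0=0$ in all lemmas and proofs. The law with density $f_0$ is denoted by $P_0$.

The next two lemmas are conditional forms of Schwartz's bound on the numerator.

**Lemma 2.1.** *Let $G,B$ be a random partition of $\{1,\dots,n\}$. Suppose that, given $G$ and $(X_i)_{i\in B}$, the $X_i$, $i\in G$, are independent with a density $g$ vanishing outside $E$. For any Borel set $\Theta'$, with probability at least $1-n^{-2}$,*
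$$\int_{\Theta'}L\,d\mu\le n^2\prod_{G}g(X_i)\int_{\Theta'}\mathbf E\Big[\Big(\int_Ef_\theta\Big)^{|G|}\prod_Bf_\theta(X_i)\Big]d\mu\le n^2\prod_Gg(X_i)\int_{\Theta'}L_B\,d\mu .$$

*Proof.* By Fubini's theorem, the conditional expectation of $\int_{\Theta'}L\,d\mu/\prod_Gg(X_i)$ is at most the integral in the middle term. Apply Markov's inequality. □

**Lemma 2.2.** *For each neighbourhood $U$ of $(0,f_0)$ there is $\kappa>0$ with the following property. Let $E_n,\Theta_n$ be Borel sets with $P_0(E_n^c)\le\kappa$ for large $n$. Let $G=\{i\le n:X_i\in E_n\}$, and let $B$ be its complement. Almost surely, for large $n$,*
$$\int_{\Theta_n}\mathbf E\Big[1_{U^c}\prod_{i\le n}f_\theta(X_i)\Big]d\mu\le e^{-\kappa n}\prod_Gf_0(X_i)\int_{\Theta_n}L_B\,d\mu .$$

*Proof.* If laws symmetric about $\theta_k$ converge weakly to $P_0$, the $\theta_k$ are bounded by tightness. Each limit point is a centre of symmetry of $P_0$, so $\theta_k\to0$. Hence there is $\rho\in(0,1/3)$ such that $f_\theta$ is at Kolmogorov distance at least $3\rho$ from $P_0$ whenever $(\theta,f)\notin U$. Put $\kappa=\rho^2/4$.

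Consider the event that $|G|\ge n/2$ and the empirical law of $(X_i)_{i\in G}$ is within $2\rho$ of $P_0$. By the Hoeffding and Dvoretzky-Kiefer-Wolfowitz inequalities, it occurs for all large $n$ almost surely. If the $X_i$, $i\in G$, are instead drawn from $f_\theta$ with $(\theta,f)\notin U$, its probability is at most $2e^{-n\rho^2}$ (Massart, 1990).

Insert its indicator in the proof of Lemma 2.1, with $g=f_01_{E_n}/P_0(E_n)\le e^{2\kappa}f_0$. The Borel-Cantelli lemma gives the assertion with the factor $2n^2e^{-n\rho^2+2\kappa n}$, which is eventually below $e^{-\kappa n}$. □

## 3. Polya tree priors

We assume throughout that
$$0<r_1\le r_2\le\cdots,\qquad\sum_m r_m^{-1}<\infty .$$
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the prior.

A *cell* of level $m\ge0$ is an interval $[k2^{-m},(k+1)2^{-m})\subset[0,1)$. Each cell of level $m-1$ passes fractions $Y$ and $1-Y$ of its mass to its halves, where $Y\sim\mathrm{Beta}(r_m,r_m)$, independently over cells. Let $Y_m(u)$ be the fraction received by the cell of level $m$ containing $u$. Then $\xi(u)=\prod_m2Y_m(u)$ is almost surely a density (Kraft, 1964).

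Put $\psi_r(k)=\sum_{v=0}^{k-1}\log(1+v/r)$. For $Y\sim\mathrm{Beta}(r,r)$,
$$\log\mathbf E\big[(2Y)^k(2-2Y)^{k'}\big]=\psi_r(k)+\psi_r(k')-\psi_{2r}(k+k'). \tag{3.1}$$
The absolute value of (3.1) is at most $(k+k')^2/r$, and the mean and variance of $\log2Y$ are $O(1/r)$ for $r\ge r_1$. So, for every $u$, the product defining $\xi(u)$ converges in all $L^k$, $k<\infty$, and
$$\mathbf E\sum_{m>J}\log2Y_m(u)\ge-C\sum_{m>J}r_m^{-1}. \tag{3.2}$$
With $a_{m,v}=\log\{(2r_m+v)/(r_m+v)\}\le r_m/(r_m+v)$, we also have
$$-\log\mathbf E\,Y_m(u)^k=\sum_{v=0}^{k-1}a_{m,v}\le1+r_m\log(1+k/r_m). \tag{3.3}$$

Let $u_1,\dots,u_n\in[0,1)$, with ties allowed, and let $N(I)$ be the number of points in $I$. The marginal likelihood $M=\mathbf E\prod_i\xi(u_i)$ is a product over cells of the moments in (3.1); see Lavine (1992). Define
$$\phi_m=\psi_{r_m}-\psi_{2r_{m+1}},\qquad W=\sum_{m\ge1}\ \sum_{I\text{ of level }m}\phi_m(N(I)).$$
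A subscript $S$ restricts these quantities to the points indexed by $S$.

**Lemma 3.1.** *We have $\log M=W-\psi_{2r_1}(n)$ and $-Cn\le\log M\le Cn^2$. Each $\phi_m$ is nonnegative and superadditive. If $S,S'$ are disjoint and $|S\cup S'|=k$, then $W_{S\cup S'}\ge W_S+W_{S'}$ and*
$$M_{S\cup S'}\ge(k+1)^{-C}\binom{k}{|S|}^{-1}M_SM_{S'} . \tag{3.4}$$

*Proof.* Summing (3.1) over cells and collecting the terms that involve each $N(I)$ gives the identity. The bounds follow from (3.1), (3.2) and Jensen's inequality. The increments
$$\phi_m(v+1)-\phi_m(v)=\log\frac{1+v/r_m}{1+v/(2r_{m+1})} \tag{3.5}$$
are nonnegative and increasing in $v$, and $\phi_m(0)=0$. This gives superadditivity. Finally, (3.4) follows because $\psi_{2r_1}(k)=\log k!-k\log(2r_1)+O(\log(k+1))$. □

Our first condition on the prior is the following.

**(C1)** There is an integer $d$ such that $r_{m+d}\ge2r_m$ for all $m$.

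It implies
$$r_l\le2\cdot2^{-(m-l)/d}\,r_m\qquad(1\le l\le m). \tag{3.6}$$
Under (C1), $\log M$ behaves like a penalized histogram likelihood for every configuration of points.

**Definition 3.1.** A *grouping* is a partition of $\{1,\dots,n\}$ into nonempty groups, together with a cell for each group that contains its points. The cells may overlap. If group $j$ has size $k_j$ and its cell has level $m_j$, the *value* of the grouping is $\sum_jk_j\log(2^{m_j}k_j/n)$. Its *price* is $\sum_jr_{m_j}$, where $r_0=0$.

**Lemma 3.2.** *Assume (C1).*

(i) *Some grouping has price at most $Cn$ and satisfies $\log M\le\text{value}+Cn$.*

(ii) *Every grouping satisfies $\log M\ge\text{value}-C(n+\text{price})$.*

*Proof.* (i) Call a cell of level $m$ heavy if $N(I)\ge r_{m+1}$, and light otherwise. There are finitely many heavy cells, and the parent of a heavy cell is heavy. Group the points by maximal light cells. Let $m(i)$ be the level of the group of $u_i$, and let $N_{i,m}$ be the count in the cell of level $m$ containing $u_i$.

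At a heavy cell, bound the expectation in (3.1) by the maximum over $Y$. The logarithms of these maxima telescope to the value of the grouping. By (3.6), the light cells contribute at most
$$\sum_i\sum_{m\ge m(i)}\frac{N_{i,m}}{r_{m+1}}\le\sum_i\sum_{m\ge m(i)}\frac{r_{m(i)+1}}{r_{m+1}}\le Cn .$$
A maximal light cell of positive level is one of the two halves of a heavy cell. Also $N_{i,m}\ge r_{m(i)}$ for $m<m(i)$. The price is therefore at most
$$2\sum_i\sum_{m<m(i)}\frac{r_{m+1}}{N_{i,m}}\le2\sum_i\sum_{m<m(i)}\frac{r_{m+1}}{r_{m(i)}}\le Cn .$$

(ii) Let $S$ be a group of $k$ points in a cell of level $m$. Use (3.3) and $\log(1+x)\le\sqrt x$ for the first $m$ levels, and Jensen's inequality with (3.2) for the others. By (3.6),
$$\log M_S\ge km\log2-\sum_{l=1}^m\big(1+\sqrt{kr_l}\big)-Ck\ge km\log2-C(k+r_m).$$
Since $\psi_{2r_1}(k)=k\log k+O(k)$, this gives $W_S\ge k\log(2^mk)-C(k+r_m)$. Sum over the groups using superadditivity, and subtract $\psi_{2r_1}(n)$. □

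When splitting groups we shall use Gibbs' inequality:
$$\sum_tk_t\log(k_t/k)\ge\sum_tk_t\log q_t\qquad\text{if }\sum_tk_t=k,\ \ \sum_tq_t\le1. \tag{3.7}$$

## 4. Symmetrization

From now on $\alpha$ is a continuous, strictly positive, symmetric density that is nonincreasing on $[0,\infty)$. Put $A(y)=2\int_0^y\alpha$ for $y\ge0$. Ghosal, Ghosh and Ramamoorthi (1999) symmetrize in two ways.

Their *Method 2* reflects a tree on the half-line, which gives
$$f(x)=\alpha(x)\,\xi(A(|x|)).$$
Then $L_S(\theta)=M_S(\theta)\prod_S\alpha(X_i-\theta)$, where $M_S(\theta)$ is computed from the points $u_i=A(|X_i-\theta|)$.

Their *Method 1* averages a tree on the line with its reflection. Let the first split, at the origin, have parameter $r_*\in(0,r_1]$, and let the later splits have parameters $r_1,r_2,\dots$. Then $\xi$ is replaced by $Y\xi'+(1-Y)\xi''$, where $Y\sim\mathrm{Beta}(r_*,r_*)$ and the copies $\xi',\xi''$ of $\xi$ are independent. We mark the likelihoods for Method 1 by a star.

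For either method the sample has a strictly positive marginal density. All versions of the posterior therefore agree almost surely under every $f_0$.

**Lemma 4.1.** *Inequality (3.4) holds with $L(\theta)$ or $L^*(\theta)$ in place of $M$. Moreover $|\log L^*_S(\theta)-\log L_S(\theta)|\le C|S|$.*

*Proof.* The quantity $M^*_S$ is the average, over $(s_i)\in\{0,1\}^S$, of the marginal likelihood of the points $(u_i+s_i)/2$ under the tree with parameters $r_*,r_1,r_2,\dots$. Averaging (3.4) for that tree proves the first assertion. Next,
$$M_S^*=\sum_{T\subset S}\mathbf E\big[Y^{|T|}(1-Y)^{|S\setminus T|}\big]M_TM_{S\setminus T}.$$
The term $T=S$ is at least $2^{-|S|}M_S$. The weights sum to one, and $M_TM_{S\setminus T}\le e^{C|S|}M_S$ by (3.4). □

**Lemma 4.2.** *Let $E=\{x:|x|\le b,\ f_0(x)\le b\}$ have positive $P_0$-probability, and let $G=\{i\le n:X_i\in E\}$. For each $\eta>0$ there is $h>0$ such that, almost surely for large $n$,*
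$$\inf_{|\theta|\le h}L_G(\theta)\ge e^{-\eta n}\prod_Gf_0(X_i).$$
*The same holds for $L_G^*$.*

*Proof.* Write $g=f_01_E/P_0(E)$ as $\alpha(x)q(A(|x|))$, where $q$ is a bounded density on $[0,1)$. Let $\bar q$ be the level $J$ histogram of $q$, mixed with a small proportion of the uniform density. By bounded martingale convergence we can arrange that $K(q,\bar q)<\eta/4$ and that the right side of (3.2) exceeds $-\eta/4$.

The function $\bar g(x)=\alpha(x)\bar q(A(|x|))$ has a locally bounded logarithm and finitely many discontinuities. So for small $h$ the function $g_h(x)=\inf_{|\theta|\le h}\bar g(x-\theta)$ satisfies $\int g\log(g/g_h)<\eta/4$.

The event that $\prod_{m\le J}2Y_m(u)\ge e^{-\eta/4}\bar q(u)$ for all $u$ has prior probability $\pi_0>0$. Jensen's inequality, conditionally on this event, gives
$$L_G(\theta)\ge\pi_0e^{-\eta n/2}\prod_Gg_h(X_i)\qquad(|\theta|\le h).$$
The strong law and $g\ge f_0$ on $E$ complete the proof. For Method 1, impose the event on both trees and use concavity of the logarithm. □

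We now compare different locations. The next lemma holds for arbitrary data. Its first part uses the following condition, which the Cauchy, Student, Laplace and logistic densities satisfy.

**(C2)** $\inf_{y\ge0}\alpha(y+1)/\alpha(y)>0$.

**Lemma 4.3.** *Assume (C1).*

(i) *If (C2) holds and $|\theta-\theta'|\le T$, then $\log L_S(\theta)\le\log L_S(\theta')+C_T|S|$, where $C_T$ depends only on $T$ and the prior.*

(ii) *For all $\theta,\theta'$, $\ \log L_S(\theta)\le\log L_S(\theta')+C|S|-\sum_S\log\alpha(X_i-\theta')$.*

*Proof.* We take the grouping of Lemma 3.2(i) at $\theta$, refine it to a grouping at $\theta'$, and apply Lemma 3.2(ii).

(i) A cell of level $m$ at $\theta$ corresponds to two intervals of $x$, each of mass $2^{-m-1}$ under $\alpha(\cdot-\theta)$. By (C2), their images under $A(|\cdot-\theta'|)$ are intervals of length at most $C_T2^{-m}$. Each group thus splits into a bounded number of groups of the same level. The price is multiplied by a bounded factor, and by (3.7) the value falls by at most $C_T|S|$. The factors $\alpha(X_i-\theta)$ also change by bounded ratios.

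(ii) Consider a group of level $m$ whose cell corresponds to $|x-\theta|\in[y_0,y_1)$. The function $g(s)=2^{m+1}\alpha(y_0+s)1\{s<y_1-y_0\}$ is a nonincreasing density on $[0,\infty)$. For a member $i$ of the group, put $s_i=|X_i-\theta|-y_0$. Let $l_i$ be the largest $l\in\{1,\dots,m\}$ with $s_i<2^{-l}$, and let $l_i=0$ if there is none.

Put $q_m=2\alpha(0)$, and for $l<m$ put
$$q_l=2^{-l}g(2^{-l-1})\le4\int_{2^{-l-2}}^{2^{-l-1}}g .$$
Then $\sum_lq_l\le C$ and $2^{l_i}q_{l_i}\ge g(s_i)=2^{m+1}\alpha(X_i-\theta)$.

The observations with $l_i=l\ge1$ lie in two intervals of length $2^{-l}$. As $A$ is Lipschitz, at $\theta'$ they occupy at most $C$ cells of level $l$. Those with $l_i=0$ lie in the cell of level $0$. Split the group accordingly. Its new price is at most $C\sum_{l\le m}r_l\le Cr_m$. By (3.7) with weights $q_l/C$, its new contribution to the value minus the old one is at least
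$$\sum_i\log\big(2^{l_i-m}q_{l_i}/C\big)\ge\sum_i\{\log\alpha(X_i-\theta)-C\}.$$
Summing over groups gives $\log M_S(\theta')\ge\log L_S(\theta)-C|S|$, which is the assertion. □

For polynomial parameters we use convexity instead.

**(C3)** $r_m\asymp m^p$ for some $p>1$, $\log\alpha$ is concave, and $-\log\alpha(y)\asymp y^\tau$ as $y\to\infty$ for some $\tau\ge1$.

Under (C3) put $\beta=\tau(p+1)>2$ and $\lambda(y)=-\log_2(1-A(y))$. A log-concave density has a nondecreasing hazard rate. Hence $\lambda$ is convex and
$$2\alpha(y+1)\le1-A(y)\le\alpha(y)/\alpha(0).$$
It follows that $\lambda(y)\asymp y^\tau$ for $y\ge1$ and, by convexity, that $\lambda'(y)\le C(1+y)^{\tau-1}$.

The point $A(y)$ leaves the rightmost branch of the tree at level $j(y)=\lfloor\lambda(y)\rfloor+1$. Let $V_l$ be the fraction passed to the right at level $l$ of that branch. For $y=|x|$ and $j=j(y)$,
$$f(x)=\tfrac12\,\sigma(y)(1-V_j)\,w(y), \tag{4.1}$$
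where
$$\sigma(y)=\prod_{l<j}V_l,\qquad w(y)=2^{j+1}\alpha(y)\prod_{m>j}2Y_m(A(y)).$$
The function $w$ is independent of $(V_l)$ and integrates to one over each interval $\{y:j(y)=j\}$. Also $\int_{|x|\ge y}f\le\sigma(y)$.

For integers $v\ge0$ define
$$\Gamma_v(y)=\int_0^{\lambda(y)}a_{\lceil t\rceil,v}\,dt,\qquad D(y_1,\dots,y_k)=\max\sum_{i=1}^k\Gamma_{v_i}(y_i),$$
where the maximum is over permutations $(v_i)$ of $0,\dots,k-1$. The numbers $a_{l,v}\in(0,\log2]$ are nondecreasing in $l$ and decreasing in $v$. So $\Gamma_v$ is increasing and convex, with right derivative $a_{j(y),v}\lambda'(y)$. The maximum is attained by ranking the $y_i$ from the largest down, because this maximizes the total integrand at every $t$.

Write $D_S(\theta)=D((|X_i-\theta|)_{i\in S})$. By (3.3), for $n\ge2$ and $y\ge1$,
$$D_S(\theta)\le Cy^\beta\log n\qquad\text{if }\max_S|X_i-\theta|\le y. \tag{4.2}$$

**Lemma 4.4.** *Under (C3),*
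$$e^{-D(y_1,\dots,y_k)}\le\mathbf E\prod_{i=1}^k\sigma(y_i)\le2^ke^{-D(y_1,\dots,y_k)} \tag{4.3}$$
*and*
$$\log L_S(\theta)\ge-D_S(\theta)-C\sum_S\log(2+|X_i-\theta|). \tag{4.4}$$

*Proof.* Let $N_l=\#\{i:\lambda(y_i)\ge l\}$, and let $(v_i)$ be the maximizing ranks. By (3.3),
$$-\log\mathbf E\prod_i\sigma(y_i)=\sum_l\sum_{v<N_l}a_{l,v}=\sum_i\sum_{l\le\lambda(y_i)}a_{l,v_i}.$$
The last inner sum lies between $\Gamma_{v_i}(y_i)-\log2$ and $\Gamma_{v_i}(y_i)$. This proves (4.3).

For (4.4), take $y_i=|X_i-\theta|$, $k=|S|$ and $k_l=\#\{i:j(y_i)=l\}$. Since $2^{j(y)}\alpha(y)\ge\alpha(0)$, Jensen's inequality gives $\mathbf E\prod w(y_i)\ge e^{-Ck}$. Further,
$$\frac{\mathbf E\big[V_l^{N_l}(1-V_l)^{k_l}\big]}{\mathbf EV_l^{N_l}}=\prod_{v<k_l}\frac{r_l+v}{2r_l+N_l+v}\ge\prod_{v<k_l}\frac{c(1+v)}k\ge\Big(\frac{c\,k_l}{ek}\Big)^{k_l}.$$
By (3.7), $\sum_lk_l\log(k_l/k)\ge-\sum_i\log(2j(y_i)^2)$. Now use (4.1), (4.3) and $\log j(y)\le C\log(2+y)$. □

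## 5. Location parameter problem

The standing assumptions on $(r_m)$ and $\alpha$ remain in force. All theorems hold for both methods of symmetrization, and we write the proofs for Method 2. They cover Method 1 by Lemma 4.1: Lemmas 2.2 and 4.2 and inequality (3.4) hold for both methods, and every other estimate of an $L_S$ is needed only up to a factor $e^{C|S|}$.

**Theorem 5.1.** *Assume (C1). Let $\theta_0$ be in the support of $\mu$, and let $f_0$ be a symmetric density. The posterior is consistent at $(\theta_0,f_0)$ if either*

(a) *(C2) holds and $\mu$ has bounded support, or*

(b) *$\int f_0(x)\,|\log\alpha(|x|+h_0)|\,dx<\infty$ for some $h_0>0$.*

*Proof.* In case (a) put $\zeta=1$ and $h_0=1$. In case (b) put $\zeta(x)=1+|\log\alpha(|x|+h_0)|$. Fix a neighbourhood $U$, with $\kappa$ as in Lemma 2.2. Take $E$ and $G$ as in Lemma 4.2, with $b$ so large that $\varepsilon=P_0(E^c)\le\kappa$. Let $B$ be the complement of $G$, and let $h\le h_0$ correspond to $\eta=\kappa/2$.

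By Lemma 4.3,
$$\int L_B\,d\mu\le\exp\Big\{C\sum_B\zeta(X_i)\Big\}\inf_{|\theta|\le h}L_B(\theta).$$
By (3.4) and Lemma 4.2, almost surely for large $n$,
$$\int L\,d\mu\ge\mu([-h,h])\,(n+1)^{-C}\binom n{|B|}^{-1}e^{-\kappa n/2}\prod_Gf_0(X_i)\inf_{|\theta|\le h}L_B(\theta).$$
Put $H(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$. Lemma 2.2 and the strong law now give
$$\limsup_n\frac1n\log\Pi_n(U^c)\le-\frac\kappa2+H(\varepsilon)+C\int_{E^c}\zeta f_0 .$$
The constants $\kappa$ and $C$ do not depend on $b$, so the right side is negative for large $b$. □

**Theorem 5.2.** *Assume (C3), and put*
$$\gamma=\frac{(\tau-1)\beta}{\beta-1},\qquad\beta=\tau(p+1).$$
*Let $\theta_0$ be in the support of $\mu$. The posterior is consistent at $(\theta_0,f_0)$ for every symmetric density $f_0$ such that*
$$\int\big\{\log^+f_0(x)+\log(2+|x|)+|x|^\gamma\big\}f_0(x)\,dx<\infty .$$

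*Proof.* All estimates below hold almost surely for large $n$. Put
$$t_n=n^{1/\beta},\qquad E_n=[-t_n^{1/2},t_n^{1/2}],\qquad G=\{i\le n:X_i\in E_n\},$$
and let $B$ be the complement of $G$. The function
$$\zeta(x)=\log^+f_0(x)+\log(2+|x|)+(1+|x|)^{\tau-1}$$
is $P_0$-integrable. The strong law therefore gives the first of the following relations, and the first implies the second:
$$\sum_B\zeta(X_i)=o(n),\qquad|B|\log n=o(n). \tag{5.1}$$
We compare the numerator and denominator of the posterior with
$$\Lambda_n=e^{-D_B(0)}\prod_Gf_0(X_i).$$

*Step 1: the denominator.* Take $E$, $\eta$ and $h\le1$ as in Lemma 4.2. Split $G$ into $G_1=\{i\le n:X_i\in E\}$ and the remainder $G_2$. Let $|\theta|\le h$. By (4.2), $D_{G_2}(\theta)=O(\sqrt n\log n)$, so (4.4) gives
$$\log L_{G_2}(\theta)\ge\sum_{G_2}\log f_0(X_i)-C\sum_{G_2}\zeta(X_i)-o(n).$$
Also $D_B(\theta)\le D_B(0)+\sum_B\lambda'(|X_i|+1)$. Hence (4.4) and (5.1) give $\log L_B(\theta)\ge-D_B(0)-o(n)$.

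Combine these bounds with Lemma 4.2 for $G_1$, using (3.4) twice. We obtain
$$\liminf_n\frac1n\log\frac{\int L\,d\mu}{\Lambda_n}\ge-\eta-H(P_0(E^c))-C\int_{E^c}\zeta f_0 .$$
Letting $\eta\to0$ and $b\to\infty$ yields
$$\int L\,d\mu\ge\Lambda_ne^{-o(n)}. \tag{5.2}$$

*Step 2: the effect of a shift on the extreme observations.* Let $v_i$, $i\in B$, rank the $|X_i|$ from the largest down. By convexity,
$$\sum_B\Gamma_{v_i}(|X_i-\theta|)\ge D_B(0)-\theta\sum_B\operatorname{sgn}(X_i)\,\lambda'(|X_i|)\,a_{j(|X_i|),v_i}.$$
The weights $a_{j(|X_i|),v_i}$ lie in $[0,1]$ and increase with $|X_i|$. By summation by parts, the last sum is bounded in absolute value by
$$R_n=\sup_{t\ge0}\Big|\sum_{i\le n}\operatorname{sgn}(X_i)\,\lambda'(|X_i|)\,1\{|X_i|>t\}\Big|.$$
With $q=\beta/(\beta-1)<2$ we have $\lambda'(|x|)^q\le C(1+|x|)^\gamma$. Lemma A.1 gives $R_n=o(n^{1/q})=o(n/t_n)$. Thus, uniformly in $\theta$,
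$$\sum_B\Gamma_{v_i}(|X_i-\theta|)\ge D_B(0)-o(n)|\theta|/t_n. \tag{5.3}$$

Put $\tilde w(x)=w(|x|)/(4j(|x|)^2)$, so that $\int\tilde w\le1$, and let $\Phi(\theta)=\mathbf E\prod_B\tilde w(X_i-\theta)$. For fixed $\theta$ and $\tilde w$, the sampling expectation of
$$\prod_B\frac{\tilde w(X_i-\theta)}{nf_0(X_i)}$$
is at most $(1+1/n)^n$. Markov's inequality, the Borel-Cantelli lemma and (5.1) give
$$\int\Phi\,d\mu\le n^{2+|B|}\prod_Bf_0(X_i)\le e^{o(n)}. \tag{5.4}$$

By (4.1), $f(x)\le2j(|x|)^2\sigma(|x|)\tilde w(x)$. By (5.1) and $\log(1+|\theta|)\le\log n+|\theta|/t_n$,
$$\sum_B\log\{2j(|X_i-\theta|)^2\}\le o(n)(1+|\theta|/t_n).$$
Let $0\le k\le|G|$ and $z\ge0$. Apply (4.3) to the points $|X_i-\theta|$, $i\in B$, together with $k$ copies of $z$. To bound $D$ from below, give the former the ranks $v_i$ and the latter the remaining ranks, for which $\Gamma_v\ge\Gamma_n$. Since $\sigma$ and $\tilde w$ are independent, (5.3) yields
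$$\mathbf E\Big[\sigma(z)^k\prod_Bf_\theta(X_i)\Big]\le2^k\,\Phi(\theta)\exp\big\{-D_B(0)-k\Gamma_n(z)+o(n)(1+|\theta|/t_n)\big\}, \tag{5.5}$$
uniformly in $\theta$, $k$ and $z$.

*Step 3: large shifts.* For $l\le\lambda(t_n)$ we have $r_l\le n$, and so $a_{l,n}\ge cr_l/n$. Hence $\Gamma_n(t_n)\ge c\lambda(t_n)^{p+1}/n\ge c$. By convexity, $\Gamma_n(z)\ge cz/t_n$ for $z\ge t_n$.

If $|\theta|>Kt_n$ with $K\ge2$, then $\int_{E_n}f_\theta\le\sigma(|\theta|/2)$. Apply Lemma 2.1, then (5.5) with $k=|G|\ge n/2$ and $z=|\theta|/2$, and then (5.4). This gives
$$\int_{|\theta|>Kt_n}L\,d\mu\le\Lambda_ne^{(C-cK)n}.$$
Fix $K$ so large that the exponent is negative. By (5.2), $\Pi_n(|\theta|>Kt_n)\to0$.

*Step 4: the remaining shifts.* Let $\Theta_n=[-Kt_n,Kt_n]$. By (5.4) and (5.5) with $k=0$,
$$\int_{\Theta_n}L_B\,d\mu\le e^{-D_B(0)+o(n)}.$$
Lemma 2.2 and (5.2) show that $\Pi_n(U^c\cap\{\theta\in\Theta_n\})\le e^{-\kappa n+o(n)}$ for each neighbourhood $U$. □

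**Remark 5.1.** Suppose $\int\alpha^s<\infty$ for some $s\in(0,1)$, as holds for all the named bases. The entropy inequality
$$(1-s)\int f_0\log(1/\alpha)\le K(f_0,\alpha)+\log\int\alpha^s$$
shows that $K(f_0,\alpha)<\infty$ is equivalent to (1.1). Applied to a symmetrized translate of $f_0$, it also shows that the relative entropy assumption recalled in the introduction implies hypothesis (b) of Theorem 5.1. Since $\gamma<\tau$, that assumption also implies the hypothesis on $f_0$ in Theorem 5.2. For Lavine's choice $r_m=m^2$ and a normal base, $\gamma=6/5$. With the same parameters and a Laplace or logistic base, Cauchy errors are covered.

We turn to necessity. The proof of the next lemma is in the appendix.

**Lemma 5.1.** *Fix $\delta>0$.*

(i) *Let $\mathcal D$ be a complete metric space of symmetric densities whose metric dominates the $L^1$ distance. Let $O_N$ be the set of $f_0\in\mathcal D$ under which $\Pi_n(|\theta|>\delta)$ has expectation greater than $1/4$ for some $n\ge N$. If every $O_N$ is dense, the posterior is inconsistent at $(0,f_0)$ for a residual set of $f_0\in\mathcal D$.*

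(ii) *If $\mu$ has no atoms, $\Pi_n(|\theta|>\delta)$ is a continuous function of the sample.*

**Theorem 5.3.** *Suppose that $\mu$ has a density that is positive and continuous near $\theta_0$. The posterior is consistent at $(\theta_0,f_0)$ for every symmetric density $f_0$ if and only if (C1) and (C2) hold and $\mu$ has bounded support.*

*If any of these conditions fails, the posterior is inconsistent for an $L^1$-residual set of symmetric densities. If (C1) fails, this is also true within the symmetric densities supported in $[-1,1]$.*

*Proof.* Sufficiency is Theorem 5.1(a). For the converse, let $g$ be a bounded symmetric density with compact support. Such densities are dense in the spaces concerned, and constants may now depend on $g$.

We sample from $(1-\varepsilon)g+\varepsilon Q$, where $Q$ is symmetric with finite support. Let $G$ and $B$ index the observations from $g$ and from $Q$. We shall find $\delta$, not depending on $g$, such that $\Pi_n(|\theta|>\delta)$ has expectation greater than $1/4$ for arbitrarily small $\varepsilon$ and arbitrarily large $n$. By Lemma 5.1(ii), this persists when the atoms of $Q$ are spread symmetrically over short intervals. Lemma 5.1(i) then applies.

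By Lemma 2.1, with probability at least $1-n^{-2}$,
$$\int_{|\theta|\le\delta}L\,d\mu\le e^{Cn}\int_{|\theta|\le\delta}L_B\,d\mu. \tag{5.6}$$

*Case 1: (C2) fails.* Choose $\delta$ so that $\mu$ has positive density on $[-3\delta,3\delta]$. Fix $n$, put $\varepsilon=1/n$, and let $Q$ be uniform on $\{-z,z\}$, where $z>3\delta$. With probability at least $1/e$, exactly one observation comes from $Q$.

On this event, compare $[-\delta,\delta]$ with $[2\delta,3\delta]$ or its reflection, according to the sign of that observation. Since $|\log M|\le Cn^2$,
$$\Pi_n(|\theta|\le\delta)\le C_n\,\alpha(z-\delta)/\alpha(z-2\delta),$$
where $C_n$ does not depend on $z$. As (C2) fails, the right side can be made arbitrarily small.

*Case 2: (C1) fails.* Choose $z\in(0,1/2)$ such that the density of $\mu$ is continuous and positive on $[-z,z]$, and $A(z/2)$ is rational but not dyadic. Put $\delta=z/8$. Let $Q$ give masses $1/2,1/4,1/4$ to $0,z,-z$, and let $k_0,k_+,k_-$ be the corresponding counts. Fix $\varepsilon>0$.

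For each integer $K$ there is $m$ with $r_{m+K}<2r_m$. Put $n=\lfloor r_m\rfloor$. As $K\to\infty$, both $m$ and $n$ tend to infinity. With probability tending to one,
$$k_+\ge\varepsilon n/5,\qquad k_0-k_-\ge\varepsilon n/5.$$
Also $m+K\le r_{m+K}\sum_l r_l^{-1}\le Cn$. Constants below do not depend on $K$. Define
$$W_0=\sum_j\{\phi_j(k_0)+\phi_j(k_+)+\phi_j(k_-)\},$$
$$\Delta_l(k)=\sum_{j\le l}\{\phi_j(k+k_+)-\phi_j(k)-\phi_j(k_+)\}.$$
Each summand of $\Delta_l(k)$ is nonnegative and nondecreasing in $k$.

For $m\le j\le m+K$ we have $n\le r_j\le3n$. At such a level, the derivative in $v\in[0,n]$ of the right side of (3.5) is at least
$$\frac{r_j}{(r_j+v)(2r_j+v)}\ge\frac1{18n}.$$
Each of these levels therefore contributes at least $k_+(k_0-k_-)/(18n)$ to $\Delta_l(k_0)-\Delta_l(k_-)$. Hence
$$\Delta_l(k_0)\ge\Delta_l(k_-)+cK\varepsilon^2n\qquad(l\ge m+K). \tag{5.7}$$

Let $0<|\theta|\le\delta$. Beyond a fixed level, $A(|\theta|)$ shares no cell with $A(z\pm\theta)$. By (3.5), the earlier levels contribute at most $Cn$ to $W_B$. If $l$ is the last level at which $A(z-\theta)$ and $A(z+\theta)$ share a cell, then $|\theta|\le C2^{-l}$ and $W_B\le W_0+Cn+\Delta_l(k_-)$. Since $0\le\Delta_l\le Cn^2$, the sum of $2^{-l}e^{\Delta_l(k_-)}$ over $l\ge0$ is at most $Cn^2$ times its largest term. If that term has index $l_0$, then
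$$\int_{|\theta|\le\delta}e^{W_B}d\mu\le e^{W_0+Cn}\,2^{-l_0}e^{\Delta_{l_0}(k_-)}.$$

Now put $l=\max(l_0,m+K)$. The point $A(z/2)$ is at distance at least $c2^{-l}$ from all endpoints of cells of level $l$. Hence $A(\theta)$ and $A(z-\theta)$ share a cell of level $l$ for all $\theta$ in an interval of length $c2^{-l}$ about $z/2$. On this interval $W_B\ge W_0+\Delta_l(k_0)$. By (5.7),
$$\int_{|\theta|\le z}e^{W_B}d\mu\ge e^{W_0-Cn+cK\varepsilon^2n}\,2^{-l_0}e^{\Delta_{l_0}(k_-)}.$$

For $|\theta|\le z$, the factors $\alpha(X_i-\theta)$ are bounded above and below, and $L\ge e^{-Cn}L_B$ by Lemma 3.1. Together with (5.6), the last two displays give
$$\Pi_n(|\theta|\le\delta)\le\exp\{(C-cK\varepsilon^2)n\}.$$
Let $K\to\infty$. Since $Q$ is supported in $(-1,1)$, this also proves the last assertion of the theorem.

*Case 3: (C1) and (C2) hold, but $\mu$ has unbounded support.* By reflection, assume that the support is unbounded above. Put $\delta=1$, fix $\varepsilon>0$, and let $z$ be a large point of the support. For large $m$ put
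$$N=\lceil2^m\alpha(z)\rceil,\qquad n=\lceil2Nr_m/\varepsilon\rceil,$$
and let $Q$ be uniform on the points $\pm(z+t/N)$, $t=0,\dots,N-1$. We have $\log N=o(r_m)$. By Chernoff's bound, with probability tending to one as $m\to\infty$, each atom is observed between $r_m/2$ and $2r_m$ times. Constants below do not depend on $z$ or $m$.

Let $|\theta|\le1$. By (C2), $\alpha(X_i-\theta)\asymp\alpha(z)$ for $i\in B$, and the images of atoms of the same sign are at least $c2^{-m}$ apart. A group of level $l$ in $B$ therefore has size $k\le Cr_m(1+2^{m-l})$. As $|B|\ge Nr_m$,
$$\alpha(z)\,2^lk/|B|\le C(1+2^{l-m}).$$
If $l>m$, then $k(l-m)\le Cr_m(l-m)\le Cr_l$ by (3.6). Lemma 3.2(i), with its bound on the price, now gives $\log L_B(\theta)\le Cn$. By (5.6), $\int_{|\theta|\le1}L\,d\mu\le e^{Cn}$.

For $|\theta-z|\le1$, group the whole sample as follows. Each positive atom forms a group of level $m$. These groups contain between $\varepsilon n/5$ and $\varepsilon n$ observations in all. A member of such a group of size $k$ satisfies
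$$\alpha(X_i-\theta)\,2^mk/n\ge c\varepsilon/\alpha(z).$$
Group the observations from $g$ by cells of level $\lceil-\log_2\alpha(z)\rceil$. Group those at negative atoms by cells of level $\lceil-\log_2\alpha(2z)\rceil$. By (C2) this produces at most $C$ further groups, and $2^l\alpha(X_i-\theta)\ge c$ in each of them, where $l$ is its level.

For large $m$ the total price is at most $n$. Lemma 3.2(ii) yields
$$\log L(\theta)\ge\tfrac15\varepsilon n\log(1/\alpha(z))-Cn .$$
Choose $z$ large and then let $m\to\infty$. Since $\mu([z-1,z+1])>0$, it follows that $\Pi_n(|\theta|\le1)\to0$ in probability. □

Finally we show that the exponent in Theorem 5.2 is best possible, even for bounded densities.

**Theorem 5.4.** *Assume (C3) with $\tau>1$, and suppose that $\mu$ has a density bounded below by $c\exp(-C|\theta|^\beta)$, as a normal prior does. For every $\theta_0$ and every $s\in(0,\gamma)$ there is a symmetric density $f_0\le1$ with $\int|x|^sf_0<\infty$ such that the posterior is inconsistent at $(\theta_0,f_0)$.*

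*Proof.* Let $\mathcal D$ consist of the symmetric densities bounded by $1$ with finite moment of order $s$. It is complete under the metric $\int(1+|x|^s)|f-f'|$. Its compactly supported members are dense, as one sees by moving the mass outside $[-b,b]$ uniformly onto $b<|x|<b+1$.

Take such a member $g$, choose $s'\in(s,\gamma)$, and put $z=n^{1/s'}$. Mix $g$ with the uniform density on $z\le|x|\le z+1$, giving the latter weight $1/n$. These mixtures converge to $g$ in $\mathcal D$. With probability at least $1/e$, exactly one observation $x$ comes from the uniform component. Suppose $x>0$; the other sign is treated in the same way. Constants may depend on $g$.

Here $L_B(\theta)=\alpha(x-\theta)$. By Lemma 2.1, outside an event of probability at most $n^{-2}$,
$$\int_{|\theta|\le1}L\,d\mu\le e^{Cn}\alpha(x-1).$$
Let $t_n=n^{1/\beta}$. Since $s'<\tau<\beta$, we have $t_n=o(z)$. For $\theta\in[t_n,t_n+1]$, (4.2) and (4.4) give $\log L_G(\theta)\ge-Cn\log n$. This interval has prior mass at least $e^{-Cn}$. Hence, by (3.4),
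$$\int L\,d\mu\ge e^{-Cn\log n}\alpha(x-t_n).$$

The convex function $-\log\alpha$ has slope at least $cz^{\tau-1}$ on $[z/2,\infty)$. Therefore
$$\log\Pi_n(|\theta|\le1)\le Cn\log n-c\,n^{1/\beta+(\tau-1)/s'}.$$
The last exponent exceeds $1/\beta+(\tau-1)/\gamma=1$, so the right side tends to $-\infty$. Lemma 5.1(i) with $\delta=1$ completes the proof. □

**Remark 5.2.** Take the Cauchy base of Diaconis and Freedman, and a uniform prior on a bounded interval with $\theta_0$ in its interior. With $r_m=\rho^m$, $\rho>1$, the posterior is consistent at every symmetric density. With $r_m=m^p$, $p>1$, it is inconsistent at some compactly supported densities, however large $p$ is.

**Remark 5.3.** Monotonicity of $(r_m)$ and symmetry and unimodality of $\alpha$ were not assumed by Ghosal, Ghosh and Ramamoorthi (1999), and our results say nothing about priors that lack them. Theorem 5.4 concerns the worst case in a moment class. It does not assert inconsistency at every density whose moment of order $\gamma$ is infinite.

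## Appendix

The following is a maximal form of the Marcinkiewicz-Zygmund strong law, proved by the classical truncation argument.

**Lemma A.1.** *Let $X_i$ be independent with a common symmetric density, and let $Z_i=z(|X_i|)$ for a measurable $z\ge0$. If $EZ_1^q<\infty$ for some $q\in(0,2)$, then almost surely*
$$R_n=\sup_{t\ge0}\Big|\sum_{i\le n}\operatorname{sgn}(X_i)Z_i1\{|X_i|>t\}\Big|=o(n^{1/q}).$$

*Proof.* For $N=2^k$, define $R_{n,N}$ like $R_n$ with $Z_i$ replaced by $Z_i1\{Z_i^q\le N\}$. Since $\sum_k2^kP(Z_1^q>2^k)<\infty$, almost surely $R_{n,N}=R_n$ for all $n\le N$ when $k$ is large.

Given the $|X_i|$, the variable $R_{N,N}$ is the largest absolute partial sum of independent symmetric variables. Doob's inequality gives $ER_{N,N}^2\le4NE[Z_1^2;Z_1^q\le N]$. As a function of $n$, $R_{n,N}$ is a nonnegative submartingale. Hence, for $\eta>0$,
$$\sum_kP\Big(\max_{n\le2^k}R_{n,2^k}>\eta2^{k/q}\Big)\le\frac4{\eta^2}\,E\Big[Z_1^2\sum_{k:\,2^k\ge Z_1^q}2^{k(1-2/q)}\Big]\le\frac{C_q}{\eta^2}\,EZ_1^q .$$
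The Borel-Cantelli lemma completes the proof. □

*Proof of Lemma 5.1.* (i) For fixed $n$, the expectation of a bounded function of the sample is $L^1$-continuous in $f_0$. So each $O_N$ is open, and $\bigcap_NO_N$ is a dense $G_\delta$ by Baire's theorem. On this set the expectation of $\Pi_n(|\theta|>\delta)$ does not tend to zero, which rules out consistency.

(ii) Fix a sample $(x_1,\dots,x_n)$. For all but countably many $\theta$, none of the points $A(|x_i-\theta|)$ is dyadic. For such $\theta$, the contribution of each level to $\log M$ is locally constant in the sample. The contribution of level $m$ is bounded by $n^2/r_m$, so $L(\theta)$ is continuous at that sample. The same follows for $L^*(\theta)$ from the proof of Lemma 4.1. Both are positive and bounded by $\alpha(0)^ne^{Cn^2}$, and the assertion follows by dominated convergence. □
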